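# An Exponential Separation between Layer-wise and End-to-End Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network can be trained end to end, or grown one block at a time on top of frozen features. It has remained open whether the second procedure is inherently weaker, because skip connections, width and depth all offer ways to repair an early mistake. We prove that it is weaker for networks with quadratic units. Fix a block depth and a polynomial budget for width and gradient precision. We give a problem that projected stochastic gradient descent solves at constant depth, while every such layer-wise method needs polynomially many layers to beat random guessing. With other parameters, the gap is $s$ weights against $2^{\Omega(s)}$ layers. The lower bound is unconditional and allows dense skip connections and arbitrary optimizers. It also covers random-feature blocks, smooth neurons of bounded norm, and ReLU neurons of bounded fan-in. For the staircase function of degree $n$, end-to-end training succeeds at depth $O(\log n)$, whereas the optimal layer-wise depth with $k$ layers of backpropagation is $\Theta(n/2^k)$.

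## 1 Introduction

Layer-wise training is among the oldest ways to build a deep network. A new block is trained through a shallow auxiliary head, frozen, and used as input to the next block. Examples include cascade correlation (Fahlman & Lebiere, 1990), greedy pretraining (Bengio et al., 2007), and boosted residual networks (Huang et al., 2018). Many learning guarantees for networks of large depth use such a schedule (Abbe et al., 2021a; Daniely, 2026; Ren et al., 2026a). Belilovsky et al. (2019) asked whether layers need to be learned jointly at all, and recent experiments indicate that width can close much of the gap (Mansur & Zylberberg, 2026).

On the other hand, Allen-Zhu & Li (2023) argued that deep learning relies on *backward feature correction*, in which signals from higher layers revise lower ones. They proved that joint training learns a class of deep quadratic networks. Their lower bounds concern kernels and shallow models, and the failure of layer-wise training is supported by an example and by experiments. To our knowledge, no lower bound separates layer-wise methods, as a class, from end-to-end gradient descent. Such a bound cannot rest on loss of information, since a skip connection keeps the input available.

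In this paper, we prove such a separation. The layer-wise learner may use all previous features, take any number of optimization steps, and choose each layer by an arbitrary computation. It need not be greedy. It learns about the labels through gradients of local losses, known to inverse-polynomial precision. The table summarizes the results, where $d$ is the input dimension and $a>1$ is any fixed integer.

| Problem | End-to-end network | Layers needed by a layer-wise learner |
|---|---|---|
| Corollary 1(a) | constant depth | $\Omega(d)$ |
| Corollary 1(b) | $s$ weights | $2^{\Omega(s)}$ |
| Corollary 1(c) | $O(d)$ weights, depth $O(\log d)$ | $\Omega(d^{a-1})$, even at subexponential width |
| Staircase of degree $n$ | depth $1+\lceil\log_2n\rceil$ | $\Theta(n/2^k)$ |

We first show that one stage of layer-wise training sees the functional gradient only through a subspace fixed before the stage begins. We next place the Fourier coefficients of the target along a hidden random walk, of which each stage can uncover only a few steps. We then prove that end-to-end gradient descent follows the whole walk by repeatedly correcting its first layer. Finally, a simulation argument shows that the first two gaps are nearly tight for these problems.

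**Related work.** Baldi & Sadowski (2016) studied the limits of local rules in which lower layers receive no label information. Our learners use labels at every layer. Wang et al. (2021) and Sakamoto & Sato (2024) investigated information loss in locally trained networks, mainly by experiment. Ren et al. (2026b) gave an algorithmic separation between constant and logarithmic depth. That result compares architectures, whereas ours compares training procedures.

Our proof combines several known ideas. The estimate for one stage is the dimension argument used against kernels (Kamath et al., 2020; Hsu, 2021). Revealing a hidden chain a few links per round goes back to Nemirovski (1994), and the value of adaptivity for statistical queries appears in Kasiviswanathan et al. (2011). Aldous (1983) used a function increasing along a random walk to prove lower bounds for local search. The description of a stage as a functional gradient smoothed by a finite-rank kernel on the current features is taken from Nitanda & Suzuki (2018).

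## 2 Preliminary

This section fixes the learning problem and the class of algorithms covered by the lower bound.

**Problem setting.** The input $x$ is uniform on $\{\pm1\}^d$. We write $\langle g,h\rangle=\mathbb E[g(x)h(x)]$ and $\|g\|^2=\langle g,g\rangle$. The parities $\chi_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis. The label is $y$, and $f(x)=\mathbb E[y\mid x]$.

A *quadratic unit* is a product of two affine functions of the input and of units in earlier layers. This includes squared and linear units. A *quadratic network* consists of layers of such units and an affine readout.

We consider losses of the form $\Phi(z)-yz$, up to a term depending only on $y$. Examples are the square loss, the logistic loss $\log(2\cosh z)-yz$, and the hinge loss when $|z|\le1$ and $y=\pm1$. The functional gradient of the risk at $h$ is $\Phi'(h)-f$. Hence the derivative of the risk with respect to a weight is

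$$\langle\Phi'(h),\partial h\rangle-\langle f,\partial h\rangle. \tag{1}$$

The first term does not involve the labels.

**Layer-wise learners.** We give the learner all label-free information at no cost, including every unsupervised objective. Only the second term of (1) is restricted.

**Definition 1.** A *layer-wise learner* with $L$ stages, rank $D\ge1$ and tolerance $\tau$ is a randomized strategy that obeys the following rules, whatever answers it receives.

1. At the start of stage $l$, it fixes a space $V_l$ of functions with $\dim V_l\le D$.
2. During the stage, it makes any finite number of adaptive queries $g$ with $\|g\|\le1$ and $\operatorname{dist}(g,V_l)\le\tau/2$.
3. After stage $L$, it outputs an arbitrary function $h$.

An oracle is *valid* if it answers each query with a number within $\tau$ of $\langle f,g\rangle$.

As usual for statistical queries (Kearns, 1998), a successful learner must succeed with every valid oracle. Some limit on precision is necessary, since exact stochastic gradients can encode individual examples (Abbe et al., 2021b). Gradients of polynomially bounded norm are handled by rescaling $\tau$.

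## 3 Basic Properties of Layer-wise Learners

We first verify that Definition 1 contains the usual procedures. We then show what it can achieve when depth is free.

**Rank of standard blocks.** Let $\phi=(\phi_1,\dots,\phi_W)$ list the constant $1$, the input coordinates, and all frozen units. These units may be arbitrary functions of $x$. Let $h$ be the function of $\phi$ computed by the current block together with its auxiliary head.

**Proposition 1.** *Let $0<\tau\le1/2$. In each case below, there is a space $V$ of dimension at most $D$, fixed at the start of the stage, such that every partial derivative of $h$, at every admissible value of the weights, is a known multiple of a query allowed by Definition 1.*

1. *The block and head together have $k$ quadratic layers, of any width. Then $D=W^K$ with $K=2^k$.*
2. *The function $h$ is linear in $\phi$ and in $m$ further features chosen at the start of the stage. Then $D=W+m$.*
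3. *We have $|\phi_i|\le1$ and $h=v_0^\top\phi+\sum_jv_j\sigma(w_j^\top\phi)$, with any number of neurons and $\|w_j\|_1\le B$, where $B\ge2$. The activation is tanh, sigmoid, softplus, SiLU or GELU. Then $\log D=O(B\log(B/\tau)\log W)$.*
4. *The form is as in case 3, but $\sigma$ is ReLU, and each $w_j$ has arbitrary norm and at most $F$ nonzero entries. Then $\log D=O(F\log(W/\tau))$.*

We call a learner *degree-$K$* if it has at most $W$ features in total and its queries are polynomials of degree at most $K$ in the features frozen so far. It has rank at most $W^K$.

Freezing is not essential. Suppose $L$ blocks are trained simultaneously for $M$ steps on local losses, and no information passes from a block to those below it. The entire trajectory of the first $l-1$ blocks can then be computed before any query for block $l$. That block sees at most $M$ versions of $\phi$. Adding the corresponding spaces gives a learner with $L$ stages and rank $MD$.

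**Simulation of end-to-end training.** A layer-wise learner can imitate backpropagation by building a new copy of the network for every step.

**Proposition 2.** *A method that makes $M$ gradient evaluations on a quadratic network of depth $\ell$ can be simulated by a degree-$2$ learner with $(2M+1)\ell$ quadratic layers and at most twice the width. The simulation requests the same correlations at the same precision.*

Thus, for learners this general, a superpolynomial gap in running time is impossible when depth is unrestricted. The question is whether the factor $M$ can be avoided. We show that it cannot.

## 4 Algorithm Description

We now describe the target, the network, and the end-to-end algorithm.

**The hidden walk.** Let $R\ge8$ be a power of two, $b\ge3$, and $T\ge2$. Divide the input into $R$ patches $x_1,\dots,x_R\in\{\pm1\}^b$, so that $d=Rb$. A state $s\in[b]^R$ selects one coordinate from each patch and defines the parity

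$$\chi_s(x)=\prod_{j=1}^Rx_{j,s(j)}.$$

Start at $s_0=(1,\dots,1)$. At step $t$, take the patch $j(t)\equiv t\pmod R$ and replace its entry by a uniformly random one of the other $b-1$ values. This gives $s_1,\dots,s_T$. Set

$$c=\frac1{2T^2},\qquad\gamma=\frac{c^2}{24},\qquad c_t=c+t\gamma\quad(0\le t<T),\qquad c_T=1-\sum_{t<T}c_t.$$

Then $\sum_{t<T}c_t\le1/T$, and $c_t-c_{t-1}\ge\gamma$ for $1\le t\le T$.

For each example, draw an unobserved index $J$, independently of $x$, with $\mathbb P[J=t]=c_t$. The label is $y=\chi_{s_J}(x)$, so $f=\sum_tc_t\chi_{s_t}$. In particular, the label equals the final parity $\chi_{s_T}$ with probability at least $1-1/T$.

We call the walk *spread* if $s_t$ and $s_u$ differ in at least four patches whenever $|t-u|\ge4$.

**The network.** The first layer computes $w_j^\top x_j$ for each patch. These $R$ values are the leaves of a complete binary tree. An internal node with children $u,u'$ computes

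$$(\alpha u+\beta)(\alpha'u'+\beta')$$

with its own weights, and the root is the output $h$. The depth is $1+\log_2R$, and there are $Rb+4(R-1)$ weights.

Each *weight vector*, meaning each $w_j$ and each pair $(\alpha,\beta)$, is constrained to the unit $\ell_1$ ball. Consequently $|h|\le1$, and the hinge risk equals $1-\mathbb E[yh]$. Let $\Pi$ denote Euclidean projection onto that ball.

> **Algorithm 1: End-to-end projected gradient descent**
>
> **Input:** step size $\eta>0$, number of steps $M$, precision $\tau_0$.
>
> Set $w_j=e_1$ for all $j$. Choose any feasible pairs $(\alpha,\beta)$ with $\alpha>0$.
>
> **Repeat** $M$ times:
>
> 1. Obtain $\widehat G$ with $\|\widehat G-\nabla\mathbb E[yh]\|_\infty\le\tau_0$.
> 2. Update all weight vectors simultaneously by $v\leftarrow\Pi(v+\eta\widehat G_v)$.
>
> **Return** $h$.

The initialization does not depend on the walk. Let $\kappa_0$ be the product of all initial slopes $\alpha$. If they lie in $[1-1/R,1]$, then $\kappa_0\ge e^{-2}$.

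## 5 Separation Analysis

We first state a lower bound for general walks. We then analyze Algorithm 1, combine the two results, and treat the staircase function. All proofs are in the Appendix.

**Lower bound.** A random sequence of sets $S_0,\dots,S_T$, with $S_0$ fixed, is *$(r,p)$-unpredictable* if

$$\mathbb P[S_u=A\mid S_0,\dots,S_t]\le p\qquad\text{for all sets }A\text{ and all }u\ge t+r.$$

**Theorem 1.** *Let $f=\sum_{t=0}^Tc_t\chi_{S_t}$, where the sequence is $(r,p)$-unpredictable and the coefficients are fixed with $\sum_t|c_t|\le1$. Write $f_m=\sum_{t\le\min(m,T)}c_t\chi_{S_t}$. For every layer-wise learner with $L$ stages, rank $D$ and tolerance $\tau$, there is a valid oracle under which*

$$|\langle h,f\rangle|\le\Big(\|f_{(L+1)r}\|+\frac\tau2\Big)\|h\|$$

*with probability at least $1-4(L+1)Dp/\tau^2$ over the sequence and the learner's randomness.*

**Remark.** The conclusion also holds for random errors. Suppose at most $Q$ queries are answered by their exact values plus independent $N(0,\varsigma^2)$ noise. Compare this run with one that adds the same noise to the oracle of Theorem 1. By the chain rule, the relative entropy between the transcripts is at most $Q\tau^2/(2\varsigma^2)$. By Pinsker's inequality, the exceptional probability grows by at most $\tau\sqrt Q/(2\varsigma)$.

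**Convergence of end-to-end training.** The next result holds for every step size.

**Theorem 2.** *Suppose the walk is spread and $\tau_0\le\kappa_0\gamma/4$. If*

$$M\ge T\left\lceil\frac4{\eta\kappa_0\gamma}\right\rceil,$$

*then Algorithm 1 returns exactly $\chi_{s_T}$, whose classification error is at most $1/(2T)$. Fresh minibatches of size $O(\tau_0^{-2}\log(Md/\delta))$ give the required precision at all steps with probability at least $1-\delta$.*

**The separation.** The same problem is hard for layer-wise learners.

**Theorem 3.** *The walk of Section 4 is spread with probability at least $1-T^2R^3(b-1)^{3-R}$. Moreover, consider a layer-wise learner with $L<T/R-1$ stages that outputs a classifier. Under a suitable valid oracle, its error is at least*

$$\frac12-\frac1{2T}-\frac\tau4$$

*with probability at least $1-4TD\tau^{-2}(b-1)^{-R}$.*

**Corollary 1.** *Fix $k\ge1$ and $C\ge2$, and put $K=2^k$. In each regime below, the following holds with probability $1-o(1)$ as $T\to\infty$. Algorithm 1 reaches error at most $1/(2T)$ with time and sample size polynomial in $T$. A layer-wise learner of the stated kind with fewer than $T/R-1$ stages has error $1/2-o(1)$ or more, under a suitable valid oracle.*

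*(a) Let $b=T+1$ and $4CK\le R<8CK$. The learner is degree-$K$, with $W\le T^C$ and $\tau=T^{-C}$. The end-to-end network has depth at most $k+\log_2C+4$, while the learner needs $\Omega(T)$ stages.*

*(b) Let $b=3$ and $4CK\log_2T\le R<8CK\log_2T$, with the same learners. The end-to-end network has $O(\log T)$ weights, while the learner needs $\Omega(T/\log T)$ stages.*

*(c) Let $b=3$ and $T=R^a$ for a fixed integer $a>1$. The learner is arbitrary subject to $\tau=o(1)$ and $\log(D/\tau)=o(d)$. The end-to-end network has $O(d)$ weights, while the learner needs $\Omega(d^{a-1})$ stages.*

Part (a) shows that extending backpropagation by a constant number of layers can replace polynomially many locally trained blocks. In part (b), both methods have budgets polynomial in $T$, and the exponential gap is in network size. At polynomial width and precision, part (c) covers all cases of Proposition 1 with $K,B,F\le d^{1-\varepsilon}$.

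For $\eta\ge4/(\kappa_0\gamma)$, Algorithm 1 takes only $T$ steps. Proposition 2 then gives a layer-wise solution with $O(T\log R)$ layers. For sufficiently large $C$, the lower bound is therefore tight up to a constant in (a), and up to logarithmic factors in (b).

**The staircase function.** The hidden walk was designed for the separation. An exponential gap in depth also occurs for a standard noiseless target. Let $d=2n$, let $\pi$ be an unknown permutation of $[d]$, and let

$$y=x_{\pi(1)}+x_{\pi(1)}x_{\pi(2)}+\dots+x_{\pi(1)}\cdots x_{\pi(n)}.$$

Here $\mathbb E[y^2]=n$, and layer-wise queries refer to $f=y/n$. Abbe et al. (2021a) learn a class containing this function by layer-wise training of quadratic networks of linear depth.

**Theorem 4.** *Fix $C\ge2$ and $0<\varepsilon<1$. Let $2\le K\le n^{1-\varepsilon}$ be even, and let $n$ be sufficiently large.*

1. *There is a fully connected quadratic network of width $n$ and depth $1+\lceil\log_2n\rceil$, with an initialization independent of $\pi$, on which gradient descent learns $y$ exactly in $n$ steps. All weights are trained on the square loss with step size $1$. Gradient errors smaller than $1/2$ are tolerated by rounding each gradient coordinate to the nearest integer.*
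2. *There is $c_*=c_*(C,\varepsilon)>0$ with the following property. Every degree-$K$ learner with $W\le n^C$, $\tau=n^{-C}$ and at most $c_*n/K$ stages has $\mathbb E[(y-h)^2]\ge n/2$ with probability $1-o(1)$, for uniform $\pi$ and a suitable valid oracle.*
3. *A degree-$K$ learner with these budgets learns $y$ exactly with $\lceil2n/K\rceil+\lceil\log_2n\rceil$ quadratic layers.*

With $K=2^k$, the optimal layer-wise depth in this range is $\Theta(n/2^k)$.

## 6 Conclusion

We have shown that feedback from higher to lower layers can reduce the required size of a network exponentially. End-to-end training reuses one set of weights for many corrections, whereas a layer-wise method must add a layer every few corrections.

The result has three limits. It assumes limited gradient precision. The positive results use structured architectures and initializations, although these do not depend on the target. Finally, it does not cover dense ReLU blocks with unrestricted trainable weights. Such a block can represent any parity, so a separation against it would require different targets, and we leave this open.

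## References

Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., and Nagaraj, D. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021a.

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021b.

Aldous, D. Minimization algorithms and random walk on the d-cube. *Annals of Probability*, 1983.

Allen-Zhu, Z. and Li, Y. Backward feature correction: How deep learning performs deep (hierarchical) learning. *COLT*, 2023.

Baldi, P. and Sadowski, P. A theory of local learning, the learning channel, and the optimality of backpropagation. *Neural Networks*, 2016.

Baur, W. and Strassen, V. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.

Belilovsky, E., Eickenberg, M., and Oyallon, E. Greedy layerwise learning can scale to ImageNet. *ICML*, 2019.

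Bengio, Y., Lamblin, P., Popovici, D., and Larochelle, H. Greedy layer-wise training of deep networks. *NIPS 19*, 2007.

Daniely, A. Deep networks learn deep hierarchical models. Preprint, 2026.

Fahlman, S. and Lebiere, C. The cascade-correlation learning architecture. *NIPS 2*, 1990.

Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Hillis, W. D. and Steele, G. Data parallel algorithms. *Communications of the ACM*, 1986.

Hsu, D. Dimension lower bounds for linear approaches to function approximation. Note, 2021.

Huang, F., Ash, J., Langford, J., and Schapire, R. Learning deep ResNet blocks sequentially using boosting theory. *ICML*, 2018.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

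Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM Journal on Computing*, 2011.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

Mansur, S. and Zylberberg, J. Increasing width allows greedy layer-wise training to rival end-to-end backpropagation in self-supervised learning. arXiv:2610.00753, 2026.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

Nitanda, A. and Suzuki, T. Functional gradient boosting based on residual network perception. *ICML*, 2018.

Ren, Y., Dandi, Y., Krzakala, F., and Lee, J. D. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026a.

Ren, Y., Wang, Z., and Lee, J. D. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026b.

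Sakamoto, K. and Sato, I. End-to-end training induces information bottleneck through layer-role differentiation: A comparative analysis with layer-wise training. arXiv:2402.09050, 2024.

Trefethen, L. N. *Approximation Theory and Approximation Practice*. SIAM, 2013.

Wang, Y., Ni, Z., Song, S., Yang, L., and Huang, G. Revisiting locally supervised learning: An alternative to end-to-end training. *ICLR*, 2021.

# Appendix

## A Auxiliary Lemmas

The first two lemmas are standard and are used only for Proposition 1.

**Lemma A** (Bernstein; Trefethen, 2013, Theorem 8.2). *Suppose a function is analytic and bounded by $A$ inside the ellipse with foci $\pm1$ and semiaxes $(\varrho\pm\varrho^{-1})/2$, where $\varrho>1$. Then a polynomial of degree $m$ approximates it on $[-1,1]$ with uniform error at most $2A\varrho^{-m}/(\varrho-1)$.*

**Lemma B** (Haussler, 1995). *Under any probability measure, a class of indicators of VC dimension at most $F$ has an $L_1$ cover of radius $\epsilon\le1$ with at most $e(F+1)(2e/\epsilon)^F$ elements.*

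The third lemma describes the projection in Algorithm 1. Write $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$.

**Lemma C.** *Let $\lambda>0$ and let $G$ be a vector.*

1. *If $G_i\ge|G_u|$ for all $u$, then $\Pi(e_i+\lambda G)=e_i$.*
2. *Let $w=(1-\theta)e_i+\theta e_{i'}$ with $i\ne i'$ and $0\le\theta\le1$. Put $m=(G_i+G_{i'})/2$. Suppose $G_u\ge-m$ for all $u$, and $G_u\le m$ for $u\notin\{i,i'\}$. Then*
$$\Pi(w+\lambda G)=(1-\theta')e_i+\theta'e_{i'},\qquad\theta'=\operatorname{clip}\Big(\theta+\frac\lambda2(G_{i'}-G_i)\Big).$$
3. *If $v\in\mathbb R^2$, $v_1\ge0$ and $\|v\|_1>1$, then $\Pi(v)_1=\operatorname{clip}((1+v_1-|v_2|)/2)$.*

*Proof.* A probability vector $w'$ equals $\Pi(v)$ if there is $\nu\ge0$ such that $v_u-w'_u=\nu$ on the support of $w'$ and $|v_u|\le\nu$ elsewhere. For part 1, take $\nu=\lambda G_i$.

In part 2, the assumptions imply $m\ge0$. If no clipping occurs, take $\nu=\lambda m$. If clipping occurs at $1$, take $\nu=\theta+\lambda G_{i'}-1\ge\lambda m$. In that case $1-\theta+\lambda G_i\in[-\lambda m,\lambda m]$, as required. Clipping at $0$ is symmetric.

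For part 3, reflect so that $v_2\ge0$. The projection is then the nearest point on the segment from $e_1$ to $e_2$. ∎

## B Proofs

### B.1 Proofs of Section 3

**Proof of Proposition 1.** In case 1, $h$ is a polynomial of degree at most $K=2^k$ in $\phi$, with coefficients depending on the weights. Its partial derivatives are polynomials of the same kind. Since $\phi$ contains the constant, their span has dimension at most $W^K$. In case 2, take the span of the $W+m$ features.

In cases 3 and 4, the derivatives are multiples of

$$\phi_i,\qquad\sigma(w^\top\phi),\qquad\sigma'(w^\top\phi)\phi_i.$$

For the activations in case 3, both $\sigma$ and $\sigma'$ are analytic on $|\operatorname{Im}z|\le1$ and bounded there by $O(1+|z|)$. Apply Lemma A to $\sigma(Bz)$ and $\sigma'(Bz)$ with $\varrho=1+1/B$. The minor semiaxis is at most $1/B$, so the lemma applies with $A=O(B)$. The error at degree $m$ is $O(B^22^{-m/B})$, which is at most $\tau/2$ for some $m=O(B\log(B/\tau))$. Take $V$ to be the polynomials of degree at most $m+1$ in $\phi$. Dividing the displayed functions by a factor $O(B)$ gives allowed queries.

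In case 4, the indicators $\mathbf 1[w^\top\phi>0]$ with $w$ supported on a fixed set of size $F$ have VC dimension at most $F$. There are at most $W^F$ such sets. For each one, apply Lemma B with $\epsilon=\tau^2/4$, obtaining an $L_2$ cover of radius $\tau/2$. Let $V$ be spanned by the $\phi_i$ and their products with the covering indicators. Then

$$\dim V\le W+W^{F+1}e(F+1)(8e/\tau^2)^F.$$

Each $\mathbf 1[w^\top\phi>0]\phi_i$ has norm at most $1$ and lies within $\tau/2$ of $V$. For $w\ne0$, the same holds for $\sigma(w^\top\phi)/\|w\|_1$, which is a signed convex combination of these functions. ∎

**Proof of Proposition 2.** We write backpropagation as a circuit, as in Baur & Strassen (1983). First use $\ell$ layers to copy the network at its current weights. Write each unit as $z_u=A_uB_u$, with affine factors. Set

$$\delta_u=\partial h/\partial z_u,\qquad p_u=\delta_uB_u,\qquad p'_u=\delta_uA_u.$$

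By the chain rule, $\delta_u$ is affine in the quantities $p_v,p'_v$ for units $v$ in later layers. Thus $\ell$ further quadratic layers compute all $p_u,p'_u$, in reverse order.

The derivative of $h$ with respect to a weight in $A_u$ or $B_u$ is $p_u$ or $p'_u$ times a stored feature. Its derivative with respect to a readout weight is a stored feature. By (1), degree-$2$ queries therefore give the gradient. Repeat this construction $M$ times and append the final network. ∎

### B.2 The lower bound

**Proof of Theorem 1.** Consider an auxiliary run in which every query $g$ of stage $l$ is answered by $\langle f_{lr},g\rangle$. Let $h$ be its output, and put $V_{L+1}=\operatorname{span}\{h\}$. Let $P_l$ be the orthogonal projection onto $V_l$.

For $1\le l\le L+1$, the space $V_l$ depends only on the learner's random seed and on the sets $S_t$ with $t\le(l-1)r$. Condition on these variables. For $lr<u\le T$, unpredictability gives

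$$\mathbb E\|P_l\chi_{S_u}\|^2\le p\sum_{A\subseteq[d]}\|P_l\chi_A\|^2=p\dim V_l\le pD.$$

Since $\sum_u|c_u|\le1$, convexity implies

$$\mathbb E\|P_l(f-f_{lr})\|^2\le\sum_{u>lr}|c_u|\,\mathbb E\|P_l\chi_{S_u}\|^2\le pD.$$

By Markov's inequality and a union bound, with probability at least $1-4(L+1)Dp/\tau^2$,

$$\|P_l(f-f_{lr})\|\le\tau/2\qquad\text{for all }l\le L+1. \tag{2}$$

On this event, every allowed query of stage $l$ satisfies

$$|\langle f-f_{lr},g\rangle|\le\|P_l(f-f_{lr})\|\,\|g\|+\|f-f_{lr}\|\,\|g-P_lg\|\le\tau,$$

because $\|f-f_{lr}\|\le1$.

Define the actual oracle to answer $\langle f_{lr},g\rangle$ when this is within $\tau$ of $\langle f,g\rangle$, and to answer exactly otherwise. This oracle is always valid. On (2), the actual and auxiliary runs coincide. Finally, (2) with $l=L+1$ gives

$$|\langle h,f-f_{(L+1)r}\rangle|\le\tau\|h\|/2.$$

The Cauchy–Schwarz inequality for $\langle h,f_{(L+1)r}\rangle$ completes the proof. ∎

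### B.3 Convergence of Algorithm 1

**Proof of Theorem 2.** The output is affine in each leaf. A monomial that omits a leaf is independent of that patch, and is therefore orthogonal to every $\chi_{s_t}$. Hence

$$\mathbb E[yh]=\kappa\Psi(w),\qquad\Psi(w)=\sum_{t=0}^Tc_t\prod_{j=1}^Rw_{j,s_t(j)}, \tag{3}$$

where $\kappa$ is the product of all slopes. The intercepts do not appear in (3).

*The invariant.* Call $s_{t-1}(j(t))$ and $s_t(j(t))$ the *old* and *new* coordinates of step $t$. We show that all slopes remain positive, that $\kappa\ge\kappa_0$, and that the first layer either selects $s_T$ or has the following form for some $a\in\{1,\dots,T\}$.

- Patch $j(a)$ has weights $1-\theta$ and $\theta$ on the old and new coordinates of step $a$, with $0\le\theta<1$.
- If $a<T$, patch $j(a+1)$ has weights $1-\rho$ and $\rho$ on the old and new coordinates of step $a+1$, with $0\le\rho\le1$. If $a=T$, we set $\rho=0$.
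- Every other patch $j$ has $w_j=e_{s_{a-1}(j)}$.

With $\theta_0=1-2\gamma/c$, we also maintain

$$\rho>0\ \Longrightarrow\ \theta c_{a+1}\ge c/2, \tag{4}$$

$$a+1<T\ \Longrightarrow\ \rho\le3\max\{\theta-\theta_0,0\}. \tag{5}$$

Initially these statements hold with $a=1$ and $\theta=\rho=0$.

Put $H=(1-\theta)c_{a-1}+\theta c_a\ge c$. Throughout, terms whose indices lie outside $\{0,\dots,T\}$ are omitted.

*The gradient of $\Psi$.* Term $t$ of (3) contributes to the gradient only if $s_t(j)$ belongs to the support of $w_j$ for all but at most one patch. Such a state differs from $s_{a-1}$ in at most three patches. Since the walk is spread, $|t-(a-1)|\le3$.

Any six consecutive steps change distinct patches. Thus $s_{a-3}$ and $s_{a-4}$ each miss the supports in at least two patches. Only $t\in\{a-2,\dots,a+2\}$ can contribute. Using (4), we obtain

$$\Psi=(1-\rho)H+\rho\theta c_{a+1}\ge c/2. \tag{6}$$

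The partial derivatives are given below, and all unlisted ones are zero.

| Patch | At the coordinate selected by $s_{a-1}$ | At the competing coordinate |
|---|---|---|
| $j(a-1)$ | $\Psi$ | $(1-\theta)(1-\rho)c_{a-2}$ (old) |
| $j(a)$ | $(1-\rho)c_{a-1}$ | $(1-\rho)c_a+\rho c_{a+1}$ (new) |
| $j(a+1)$ | $H$ | $\theta c_{a+1}$ (new) |
| $j(a+2)$ | $\Psi$ | $\theta\rho c_{a+2}$ (new) |
| any other | $\Psi$ | none |

A row referring to a nonexistent step is treated as "any other".

The first-layer update has the form $w_j\leftarrow\Pi(w_j+\lambda(\nabla_{w_j}\Psi+\xi_j))$, where

$$\lambda=\eta\kappa\ge\eta\kappa_0,\qquad\|\xi_j\|_\infty\le\gamma/4.$$

*Patches that stay fixed.* All entries of $\nabla\Psi$ are nonnegative. By Lemma C(1), a vertex therefore stays fixed if its derivative exceeds all others in its patch by at least $\gamma/2$.

In patch $j(a-1)$, (4) shows that the gap is at least

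$$(1-\rho)(H-c_{a-2})+\rho\theta c_{a+1}\ge(1-\rho)\gamma+\rho c/2\ge\gamma.$$

If step $a+2$ exists, then (5) gives $\rho\le6\gamma/c=c/4$. By (6), the gap in patch $j(a+2)$ is then at least $c/4$. In each patch of the last row, the gap is $\Psi\ge c/2$. Hence all these patches stay fixed.

*Patches that move.* In each of the patches $j(a)$ and $j(a+1)$, the value $\Psi$ is a convex combination of the two listed derivatives. The average of their estimates is therefore at least

$$\Psi/2-\gamma/4\ge\gamma/4.$$

Every estimated derivative is at least $-\gamma/4$, and the unlisted ones are at most $\gamma/4$. Thus Lemma C(2) applies. Denote the updated weights by $\theta'$ and $\rho'$.

In patch $j(a)$, the new derivative exceeds the old one by

$$(1-\rho)(c_a-c_{a-1})+\rho c_{a+1}\ge\gamma.$$

The estimated difference is at least $\gamma/2$, so

$$\theta'\ge\min\{1,\theta+\lambda\gamma/4\}. \tag{7}$$

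Suppose first that $\theta'<1$. If $\rho>0$, then (4) persists because $\theta'\ge\theta$. If $\rho=0<\rho'$, then the estimated difference in patch $j(a+1)$ was positive. This gives $\theta c_{a+1}>H-\gamma/2\ge c/2$, so (4) again holds.

To check (5), assume $a+1<T$. The estimated difference in patch $j(a+1)$ is at most

$$\theta\gamma-(1-\theta)c_{a-1}+\gamma/2\le3\gamma/2-(1-\theta)c.$$

If $\theta\le\theta_0$, this is negative and $\rho=0$, so $\rho'=0$. If $\theta>\theta_0$, then (7) gives

$$\rho'\le\rho+3\lambda\gamma/4\le3(\theta-\theta_0)+3(\theta'-\theta)=3(\theta'-\theta_0).$$

Suppose instead that $\theta'=1$. The new first layer has the required form with parameters $(a+1,\rho',0)$, or $(a+2,0,0)$ if $\rho'=1$. Conditions (4) and (5) then hold trivially.

If the new index exceeds $T$, the first layer selects $s_T$. There the selected coordinates have derivative $\Psi=c_T\ge c/2$, and the only other nonzero derivative is $c_{T-1}\le c_T-\gamma$. By Lemma C(1), this state is permanent.

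*The upper layers.* By (3) and (6), the derivative with respect to a slope is $\kappa\Psi/\alpha\ge\kappa_0c/2$. The derivative with respect to its intercept is zero. Before projection, the updated pair $v$ satisfies

$$v_1\ge\alpha+\eta(\kappa_0c/2-\tau_0),\qquad|v_2|\le1-\alpha+\eta\tau_0.$$

If $v$ is feasible, the new slope is $v_1$. Otherwise it is given by Lemma C(3). In both cases,

$$\alpha_{\mathrm{new}}\ge\min\Big\{1,\alpha+\frac\eta2\Big(\frac{\kappa_0c}2-2\tau_0\Big)\Big\}\ge\min\{1,\alpha+\eta\kappa_0\gamma/4\}. \tag{8}$$

In particular, $\kappa$ does not decrease. This completes the induction.

*Running time and error.* By (7), the index $a$ increases at least once every $\lceil4/(\eta\kappa_0\gamma)\rceil$ steps. By (8), all slopes reach $1$ within the same number of steps, and the constraint then forces all intercepts to vanish. After the stated number of steps, $h=\chi_{s_T}$. The states of a spread walk are distinct, so the error is $(1-c_T)/2\le1/(2T)$.

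Finally, $h(x)$ is affine in each weight vector and bounded by $1$ on the feasible set. Evaluating at $\pm e_i$ shows that each partial derivative is bounded by $1$. Hoeffding's inequality and a union bound over the $O(d)$ weights and $M$ steps give the minibatch size. ∎

### B.4 The separation

**Proof of Theorem 3.** Put $q=b-1$. Any $R$ consecutive steps change each patch exactly once. Given $s_0,\dots,s_{u-R}$, the entries of $s_u$ are therefore independent, and each is uniform on $q$ values. Hence the walk is $(R,q^{-R})$-unpredictable.

If $0\le u-t\le R$, then $s_t$ and $s_u$ differ in exactly $u-t$ patches. If $u-t>R$, the same conditioning shows that they agree in at least $R-3$ patches with probability at most $\binom R3q^{3-R}$. A union bound over pairs proves the first claim.

For the second claim, apply Theorem 1 with $r=R$. Since $(L+1)R<T$, we have $\|f_{(L+1)R}\|\le1/T$. A classifier has norm $1$ and error $(1-\langle h,f\rangle)/2$, which gives the stated bound. ∎

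**Proof of Corollary 1.** Choose initial slopes in $[1-1/R,1]$ and take, for example, $\eta=1$. Since $\gamma=1/(96T^4)$, Theorem 2 gives polynomial time and sample size.

In (a) and (b), we have $(b-1)^R\ge T^{4CK}$ and $D\le T^{CK}$. The exceptional probability for the lower bound is at most

$$4T^{1+CK+2C-4CK}=o(1).$$

The probability that the walk is not spread is $O(R^3T^{5-4CK})=o(1)$.

In (c), we have $d=3R$, $(b-1)^R=2^R$ and $\log(TD/\tau^2)=o(R)$. Both exceptional probabilities again tend to zero. The depth and weight counts follow from Section 4. ∎

### B.5 The staircase function

**Proof of Theorem 4.** Write $S_t=\{\pi(1),\dots,\pi(t)\}$ and $\chi_t=\chi_{S_t}$, with $\chi_0=1$.

*Part 1.* Let $z_t^0=w_t^\top x$ for $1\le t\le n$, and initialize every $w_t$ at zero. Initialize the next $\ell=\lceil\log_2n\rceil$ layers as the parallel scan of Hillis & Steele (1986):

$$z_t^l=z_t^{l-1}z_{t-2^{l-1}}^{l-1}.$$

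A factor with a nonpositive index is the constant $1$. All other entries of the dense weight matrices start at zero. Initialize the readout as $\sum_tz_t^\ell$. At these upper-layer weights,

$$h=\sum_{t=1}^n\prod_{i\le t}z_i^0.$$

We claim that after $m$ steps on $\frac12\mathbb E[(y-h)^2]$, we have $w_t=e_{\pi(t)}$ for $t\le m$, and all other weights have their initial values. Suppose this holds for some $m<n$. The residual is then

$$y-h=\sum_{t>m}\chi_t.$$

The derivative of $h$ with respect to any weight above the first layer depends only on the coordinates in $S_m$. It is therefore orthogonal to the residual.

For $t\le m$, the derivative with respect to $w_{t,i}$ has degree at most $m$ in $x$, so it is also orthogonal to the residual. For $t>m+1$, the derivative vanishes, because every term contains the factor $z_{m+1}^0=0$.

For $t=m+1$, the derivative is $\chi_mx_i$. Its correlation with the residual is $\mathbf 1[i=\pi(m+1)]$. The next step thus sets $w_{m+1}=e_{\pi(m+1)}$ and changes nothing else. All gradients along this trajectory are integers, so rounding removes errors smaller than $1/2$.

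*Part 2.* Given $S_0,\dots,S_t$, the set $S_u\setminus S_t$ is uniform among $\binom{2n-t}{u-t}$ possibilities. If $t+r\le u\le n$, then $r\le u-t\le(2n-t)/2$, and so

$$\binom{2n-t}{u-t}\ge\binom nr\ge(n/r)^r.$$

Take $r=\lceil8CK/\varepsilon\rceil$. For large $n$, we have $r\le n^{1-\varepsilon/2}$. The sequence is then $(r,n^{-4CK})$-unpredictable.

Suppose $L\le n/(8r)$, so that $(L+1)r\le n/4$ for large $n$. Apply Theorem 1 to $f=y/n$ with $D\le n^{CK}$. With probability $1-o(1)$,

$$|\langle h,y\rangle|\le\Big(\frac{\sqrt n}2+\frac12\Big)\|h\|.$$

Minimizing the resulting quadratic bound over $\|h\|$ gives

$$\|y-h\|^2\ge n-\frac{(\sqrt n+1)^2}4\ge\frac n2.$$

*Part 3.* We maintain a known prefix $\pi(1),\dots,\pi(m)$ and at most $K/2$ features whose product is $\chi_m$. For $i\notin S_m$,

$$\langle f,\chi_mx_i\rangle=\frac1n\mathbf 1[i=\pi(m+1)].$$

Since $\tau<1/(2n)$, these queries identify the next index. Repeating them finds the next $K/2$ indices, or all remaining ones, using queries of degree at most $K$.

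The extended parity is a product of at most $K$ available features. One quadratic layer multiplies these in pairs and restores the invariant. After $\lceil2n/K\rceil$ layers, all $n$ indices are known. A scan of depth $\lceil\log_2n\rceil$ on the corresponding input coordinates then computes $y$ exactly. The total number of features is $O(n\log n)\le n^C$. ∎
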